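# The Local Power and the Power Envelope of Fixed-$b$ HAR Tests Under Nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fixed-$b$ $t$-test with the correct critical value must be less powerful than the oracle test that uses the true long-run variance. Under stationarity it must. We show that under nonstationarity it can be more powerful, and we determine by how much. For any kernel, bandwidth and time-variation in the second moments, the two local power curves cross at most once. At one-sided levels $\alpha\le0.05$, the fixed-$b$ power against a standardized local alternative $\delta$ is at most $\max\{\Phi(\delta/2),\Phi(\delta-z)\}$, where $z=\Phi^{-1}(1-\alpha)$. This envelope is sharp. Hence, the oracle can be beaten at any power below $1-\alpha$ and never at a higher one. We find the crossing point for small $b$ in closed form. With the Bartlett kernel in a location model, a gain appears once the squared coefficient of variation of the local long-run variance exceeds $1/5$. For every non-constant variance profile, a single family of kernels moves the crossing point arbitrarily close to its upper bound.

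**JEL Classification:** C12, C22

**Keywords:** Asymptotic expansion, Fixed-$b$, Gaussian inequalities, HAR inference, Local power, Nonstationarity.

## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) inference is commonly described as a trade-off between size and power. A $t$-test based on a consistent estimator of the long-run variance (LRV) [see, e.g., Newey and West (1987) and Andrews (1991)] has the local power of the oracle test that knows the LRV. The fixed-$b$ tests of Kiefer, Vogelsang and Bunzel (2000) and Kiefer and Vogelsang (2005) have more accurate null rejection rates [cf. Jansson (2004)], but their denominator remains random in the limit and this costs power. Sun, Phillips and Jin (2008) showed that the cost is of order $b$, and Lazarus, Lewis and Stock (2021) derived the resulting size-power frontier. Recent bandwidth rules rest on the same type of expansion [see, e.g., Kurtz-Garcia and Flegal (2026)]. All of this work assumes stationarity.

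Casini (2021) obtained the fixed-$b$ limit when the second moments of the regressors and errors change over time. He showed that it is not pivotal and proposed to simulate critical values from estimates of the nuisance functions. Related non-pivotal limits and bootstrap corrections appear in Rho and Shao (2015) and Demetrescu, Hanck and Kruse (2016). These contributions concentrate on size. The power results in Casini, Deng and Perron (2021) concern losses caused by an unmodelled time-varying mean. To our knowledge, it has not been asked whether a correctly sized fixed-$b$ test still pays for its inconsistent denominator. The question is natural because, in Casini's limit, the numerator and the denominator are no longer independent.

We show that this dependence can reverse the ranking of the two tests. There are four results.

1. The fixed-$b$ test beats the oracle exactly on an interval of alternatives $(0,\delta^*)$, which may be empty.
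2. Its power obeys a sharp envelope that is free of the kernel, the bandwidth and the nuisance functions. In particular, $\delta^*\le2z$. This is the main result.
3. The order-$b$ power loss known from the stationary theory is accompanied by a new term of the same order, which is positive for $0<\delta<2z$. In Casini's model M1 the new term dominates, for small $b$, up to a power of 79%.
4. An explicit condition characterizes the designs in which no fixed-$b$ test beats the oracle. In every other design, one family of kernels approaches the bound $2z$.

That an estimated nuisance parameter can be preferable to its true value is known in other contexts [see, e.g., Henmi and Eguchi (2004)]. Keane and Neal (2023) stressed that dependence between an instrumental variables estimate and its standard error changes the power of the $t$-test. Our setting differs in that the estimate is inconsistent and the power curve remains symmetric for the two-sided test. The proofs combine classical Gaussian inequalities with a two-point inequality that appears to be new.

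The paper proceeds as follows. Section 2 sets up the testing problem. Section 3 presents the envelope. Section 4 establishes when the gains occur, and Section 5 evaluates them in examples. Section 6 concludes. All proofs are in the Appendix.

## 2 HAR Testing Under Local Alternatives

Consider the regression $y_t=x_t'\beta_0+e_t$ $(t=1,\ldots,T)$ with $\beta_0\in\mathbb R^p$. Let $W_p$ be a $p$-dimensional standard Wiener process. We work under the assumptions of Casini (2021), with nonsingularity made explicit.

**Assumption 2.1.** $T^{-1/2}\sum_{t\le Tr}x_te_t\Rightarrow X(r)\triangleq\int_0^r\Sigma(u)\,dW_p(u)$, where $\Sigma(\cdot)$ is bounded and piecewise continuous, and $\Omega(u)=\Sigma(u)\Sigma(u)'$ is positive definite.

**Assumption 2.2.** $T^{-1}\sum_{t\le Tr}x_tx_t'\overset{\mathbb P}{\to}\int_0^rQ(u)\,du$ uniformly in $r$, where $Q(\cdot)$ is bounded and piecewise continuous, and $\overline Q=\int_0^1Q(u)\,du$ is nonsingular.

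We call the pair $(\Omega(\cdot),Q(\cdot))$ a design. In the location model, $x_t=1$. We test $H_0:R\beta_0=r_0$ against $R\beta_0>r_0$, where $R$ is a nonzero row vector. Put
$$\Omega=\int_0^1\Omega(u)\,du,\qquad \ell=\overline Q^{-1}R',\qquad \omega^2=\ell'\Omega\ell .$$
The local alternatives are $R\beta_0=r_0+\delta\omega/\sqrt T$.

Let $K_{\rm BT}(x)=(1-|x|)_+$. The class $\boldsymbol K$ consists of finite convex combinations of two types of kernels. The first are the kernels $K_{\rm BT}(\cdot/h)$ with $0<h\le1$. The second are the even, integrable, positive semidefinite, twice continuously differentiable functions with $K(0)=1$. The class contains the Bartlett, Parzen and quadratic spectral (QS) kernels.

Let $\widehat\beta$ and $\widehat e_t$ be the OLS estimator and residuals, and let $\widehat Q=T^{-1}\sum_tx_tx_t'$. For $K\in\boldsymbol K$ and $b\in(0,1]$, define
$$t_{b}=\frac{\sqrt T(R\widehat\beta-r_0)}{\sqrt{R\widehat Q^{-1}\widehat\Omega_b\widehat Q^{-1}R'}},\qquad \widehat\Omega_b=T^{-1}\sum_{t=1}^T\sum_{s=1}^TK\Big(\frac{t-s}{bT}\Big)\widehat e_t\widehat e_s\,x_tx_s'.$$
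The residuals do not depend on $\beta_0$. Theorems 3.1–3.2 of Casini (2021) and their continuous mapping proof therefore give $t_b\Rightarrow(\delta+Z)/\sqrt G$, where $Z=\ell'X(1)/\omega\sim\mathscr N(0,1)$ and
$$G=\int_0^1\!\!\int_0^1K\Big(\frac{r-s}b\Big)dB(r)\,dB(s),\qquad B(r)=\frac{\ell'}{\omega}\Big[X(r)-\Big(\int_0^rQ(u)\,du\Big)\overline Q^{-1}X(1)\Big].$$
After integration by parts, $G$ is a continuous functional of $B$ in the uniform norm.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha)$. The correct critical value $c$ solves $\mathbb P(Z>c\sqrt G)=\alpha$. We compare
$$\Pi(\delta)\triangleq\mathbb P(\delta+Z>c\sqrt G)\qquad\text{and}\qquad\Pi_0(\delta)\triangleq\Phi(\delta-z).$$
The function $\Pi_0$ is the local power of the oracle test, and also of every test studentized by a consistent LRV estimator. The next result shows that $\Pi$ is the local power of the feasible plug-in test.

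**Proposition 2.1.** *Let Assumptions 2.1–2.2 hold and $K\in\boldsymbol K$.*

*(i) The critical value $c$ exists and is unique.*

*(ii) Let $\widehat c$ be computed from estimates $\widehat\Omega(\cdot)$, positive semidefinite, and $\widehat Q(\cdot)$. Suppose that their integrals over $[0,r]$ converge in probability, uniformly in $r$, to those of $\Omega(\cdot)$ and $Q(\cdot)$. Then $\mathbb P(t_b>\widehat c)\to\Pi(\delta)$.*

Two functions summarize the design:
$$\sigma^2(u)=\frac{\ell'\Omega(u)\ell}{\omega^2},\qquad \mu(u)=\frac{\ell'[\Omega(u)-Q(u)\overline Q^{-1}\Omega]\ell}{\omega^2}.$$
They integrate to one and to zero, respectively. A direct calculation gives
$$\mathrm{Cov}(B(r),Z)=\int_0^r\mu(u)\,du.\tag{2.1}$$
Under stationarity $\mu=0$, so $Z$ and $G$ are independent. In the location model $\mu=\sigma^2-1$.

## 3 Fixed-$b$ Power Envelope of HAR Tests

We begin with the shape of the comparison. Let
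$$\delta^*=\sup\{\delta>0:\Pi(\delta)>\Pi_0(\delta)\},\qquad\text{with }\sup\emptyset=0.$$

**Theorem 3.1.** *Let Assumptions 2.1–2.2 hold and $K\in\boldsymbol K$. Then $\Phi^{-1}(\Pi(\cdot))$ is concave on $[0,\infty)$. Consequently, $\Pi>\Pi_0$ on $(0,\delta^*)$ and $\Pi\le\Pi_0$ on $[\delta^*,\infty)$.*

Thus any advantage of the fixed-$b$ test lies at the alternatives closest to the null. We now bound that advantage. Note that $c\sqrt G$ is the limit of the half-length of the confidence interval with coverage $1-2\alpha$, in units of $\omega/\sqrt T$. For the oracle the half-length is $z$.

**Theorem 3.2.** *Let Assumptions 2.1–2.2 hold, $K\in\boldsymbol K$, $b\in(0,1]$ and $\alpha\le0.05$. Then, we have:*

*(i) For all $\delta>0$,*
$$\Pi(\delta)\le\max\{\Phi(\delta/2),\,\Phi(\delta-z)\}.\tag{3.1}$$
*In particular, $\delta^*\le2z$.*

*(ii) $\mathbb E(c\sqrt G)\ge\sqrt{2/\pi}$.*

*(iii) The bounds are sharp. Fix any $K$ and $b$. In the location model, let $\Omega(u)=1$ for $u\le\epsilon$ and $\Omega(u)=\epsilon^2$ otherwise. As $\epsilon\to0$,*
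$$\Pi(\delta)\to\Phi(\delta/2)\ \ (\delta>0),\qquad\delta^*\to2z,\qquad\mathbb E(c\sqrt G)\to\sqrt{2/\pi}.$$
*In any fixed design, $\Pi(\delta)\to\Phi(\delta-z)$ as $b\to0$.*

The two branches of (3.1) meet at $\delta=2z$, where the power is $1-\alpha$. Below that point the gain can be large. At the alternative where a 5% oracle test has power 0.50, a 5% fixed-$b$ test can have power arbitrarily close to 0.79. The mean length of a 95% interval can be arbitrarily close to 41% of that of the oracle interval. Beyond $2z$ no gain is possible, so a fixed-$b$ test is never uniformly better than the oracle.

The mechanism can be read from (2.1). When $\mu\ne0$, a large estimation error leaves a trace in the partial sums of the residuals and inflates the standard error. False rejections come from large estimation errors, so they become rarer and the correct critical value falls. Against a moderate alternative, the marginal samples are those with a small estimation error. They benefit from the lower critical value without suffering the inflation. When $\delta>2z$, the marginal samples have an estimation error larger than $z$ in absolute value, and the same effect reduces power.

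Additional comments:

1. The proofs of Theorem 3.1 and Theorem 3.2(i)–(ii) use only that the standard error is the Hilbert norm of a centered vector that is jointly Gaussian with the estimation error. Hence, they hold exactly in a Gaussian regression with fixed regressors and any error covariance matrix. They cover any variance estimator that is a positive semidefinite quadratic form in the residuals, including series, cluster and White estimators, when the exact critical value is used.

2. The two-sided test of level $2\alpha$ has power $\Pi(\delta)+\Pi(-\delta)$. For $\delta>0$ its probability of rejecting in the correct direction is $\Pi(\delta)$, to which (3.1) applies.

3. No efficiency bound is violated. OLS is generally inefficient under nonstationarity, and reweighting the observations can improve on it [see, e.g., Hansen (1995) and Xu and Phillips (2008)]. What is notable is that the unmodified OLS $t$-statistic uses part of this information through its denominator.

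4. In part (iii) the null distribution of $t_b$ collapses onto two points. This resembles the behavior of self-normalized sums dominated by one term [cf. Logan, Mallows, Rice and Shepp (1973)].

## 4 Power Gains Over the Oracle Test

Theorem 3.2(iii) relies on extreme designs. We now hold the design fixed. Let
$$c_1=\int K(x)\,dx,\qquad c_2=\int K^2(x)\,dx,\qquad\kappa=\int_0^1\mu^2(u)\,du,\qquad\nu=\int_0^1\sigma^4(u)\,du.$$

**Theorem 4.1.** *Let Assumptions 2.1–2.2 hold, $K\in\boldsymbol K$ and $\alpha\in(0,1/2)$. As $b\to0$, for every $\delta\in\mathbb R$,*
$$\Pi(\delta)=\Pi_0(\delta)+\frac b4\,z\delta\,\varphi(z-\delta)\big[2c_1\kappa(2z-\delta)-c_2\nu z\big]+o(b),\tag{4.1}$$
$$\mathbb E(c\sqrt G)=z\Big\{1+\frac b4\big[c_2\nu z^2-2c_1\kappa(z^2-1)\big]+o(b)\Big\}.\tag{4.2}$$
*If $c_1\kappa>0$, then*
$$\lim_{b\to0}\delta^*=z\Big(2-\frac{c_2\nu}{2c_1\kappa}\Big)_+.\tag{4.3}$$

Under stationarity $\kappa=0$ and $\nu=1$. Then (4.1) reduces to the familiar loss proportional to $bc_2$ [cf. Sun, Phillips and Jin (2008) and Lazarus, Lewis and Stock (2021)]. Nonstationarity multiplies that loss by $\nu\ge1$ and adds a term that changes sign at $2z$. For $\delta$ between zero and the limit in (4.3), power rises as $b$ increases from zero. In this range, the usual power argument for a small bandwidth is reversed.

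Adding (4.1) at $\delta$ and $-\delta$ gives the two-sided result. The order-$b$ term of the two-sided power difference is positive exactly when $\delta\coth(z\delta)<z[2-c_2\nu/(2c_1\kappa)]$.

For a given kernel, (4.3) requires enough nonstationarity. The next result shows that this requirement comes from the kernel. Define
$$K_\epsilon(x)=(1-\epsilon)K_{\rm BT}(x/\epsilon^2)+\epsilon K_{\rm BT}(x),\qquad0<\epsilon<1.$$

**Theorem 4.2.** *Let Assumptions 2.1–2.2 hold and $\alpha\in(0,1/2)$.*

*(i) If $\mu=0$ almost everywhere, then $\delta^*=0$ for every $K\in\boldsymbol K$ and $b\in(0,1]$.*

*(ii) Otherwise, take $K=K_\epsilon$ and $b=1$. As $\epsilon\to0$,*
$$\Pi(\delta)=\Pi_0(\delta)+\epsilon\,z\delta(2z-\delta)\,\varphi(z-\delta)\int_0^1\Big(\int_0^r\mu(u)\,du\Big)^2dr+O(\epsilon^{3/2}),$$
*and $\delta^*\to2z$.*

The kernel $K_\epsilon$ does not depend on the design, and the proof shows that it costs only $O(\epsilon^2)$ in power when $\mu=0$. When $p=1$, the condition $\mu=0$ says that $\Omega(u)$ is proportional to $Q(u)$. This is the case in which giving equal weights to the scores $x_te_t$ is efficient. In the location model, every variance profile that is not almost everywhere constant allows a gain.

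## 5 Magnitude of the Gains in a Location Model

In the location model $\nu=1+\kappa$, and $\kappa$ is the squared coefficient of variation of $\Omega(u)$ over $[0,1]$. The Bartlett kernel has $(c_1,c_2)=(1,2/3)$, so the limit (4.3) is positive exactly when $\kappa>1/5$. The QS kernel has $(c_1,c_2)=(5/4,1)$, and the condition is $\kappa>1/4$. For a mid-sample break these thresholds correspond to LRV ratios of about 2.62 and exactly 3.

Table 1 evaluates (4.1) and (4.3). Model M1 of Casini (2021) is an AR(1) whose coefficient falls from 0.8 to 0.3 after one fifth of the sample. Its local LRV falls from $25$ to $1/0.49$. The entries are leading terms as $b\to0$, not simulation results.

**Table 1.** Bartlett kernel, one-sided 5% test.

| Design | $\kappa$ | $\lim\,[\Pi(z)-\Pi_0(z)]/b$ | $\lim\delta^*$ | Power at $\lim\delta^*$ |
|---|---|---|---|---|
| Stationary | 0 | −0.30 | 0 | 0.05 |
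| Mid-sample break, ratio 4 | 0.36 | −0.08 | 1.22 | 0.33 |
| Mid-sample break, ratio 9 | 0.64 | 0.08 | 1.88 | 0.59 |
| Model M1 | 1.92 | 0.84 | 2.46 | 0.79 |

In model M1, the gain at $\delta=z$ is almost three times the loss predicted by the stationary theory. By (4.2), the mean length of the 95% interval relative to the oracle interval is about $1-0.86b$ in that model.

## 6 Conclusions

The power loss of fixed-$b$ tests relative to tests based on consistent LRV estimators depends on the independence of the numerator and the denominator. Under nonstationarity this independence fails, and a correctly sized fixed-$b$ test can be more powerful than the oracle. The gain occupies an interval of alternatives adjacent to the null, is bounded by the sharp envelope (3.1), and ends no later than power $1-\alpha$.

Our results concern one restriction and local alternatives in a correctly specified regression. They do not address the non-monotonic power caused by an unmodelled time-varying mean. We have not determined the largest $\alpha$ for which (3.1) holds, nor its analogue for $F$-tests.

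## Appendix: Mathematical Proofs

### A.1 Proof of Proposition 2.1

We first give a representation that is used throughout. By Bochner's theorem and integrability, $K(x)=\int e^{i\lambda x}f(\lambda)\,d\lambda$ for a continuous probability density $f$. Let $\mathcal H$ be the complex space $L^2(f)$, viewed as a real Hilbert space, and let
$$V(\lambda)=\int_0^1e^{i\lambda r/b}\,dB(r).$$
Then $G=\|V\|^2$, and $(Z,V)$ is centered Gaussian in $\mathbb R\times\mathcal H$. By (2.1), $B(r)=Z\int_0^r\mu(u)\,du+B^\circ(r)$ with $B^\circ$ independent of $Z$. Accordingly,
$$V=Zv_0+Y_0,\qquad\|v_0\|^2=\int_0^1\!\!\int_0^1K\Big(\frac{r-s}b\Big)\mu(r)\mu(s)\,dr\,ds,\tag{A.1}$$
where $Y_0$ is the transform of $B^\circ$ and is independent of $Z$.

The transform is an entire function of $\lambda$, and $f$ is positive on an interval. Hence the transform vanishes in $\mathcal H$ only for the zero path. Since $B^\circ$ has quadratic variation one, $Y_0\ne0$ almost surely. Conditional on $Z$ and on all but one nondegenerate Karhunen–Loève coordinate of $Y_0$, the variable $G$ is a quadratic in the remaining coordinate with positive leading coefficient. Thus $G>0$ almost surely, and $\mathbb P(\delta+Z=c\sqrt G)=0$ for all $\delta$ and all $c>0$.

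It follows that $\mathbb P(Z>c\sqrt G)$ decreases continuously from $1/2$ to $0$ as $c$ ranges over $(0,\infty)$. The ratio $\|V\|/Z$ is continuous on the convex subset $\{Z>0\}$ of the support of $(Z,V)$, so its law on that set has no gaps. This proves (i).

For (ii), take a subsequence along which the estimated integrals converge uniformly, almost surely. Given the data, the simulated version of $X$ is a centered Gaussian process with independent increments whose covariance function converges uniformly to that of $X$. It therefore converges weakly in the uniform norm. The continuous mapping theorem and (i) give $\widehat c\to c$. Since every subsequence has such a further subsequence, $\widehat c\overset{\mathbb P}{\to}c$, and (ii) follows. $\square$

### A.2 Proof of Theorem 3.1

Put $v=cv_0$, $Y=cY_0$ and $U=\|Zv+Y\|=c\sqrt G$. Since $(Z,Y)$ and $(-Z,-Y)$ have the same law,
$$\Pi(\delta)=\mathbb P(Z+U<\delta).\tag{A.2}$$
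For $\delta\ge0$ we have $\alpha\le\Pi(\delta)\le\Phi(\delta)$, so $\Psi(\delta)\triangleq\Phi^{-1}(\Pi(\delta))$ is finite.

We use the inequality of Ehrhard (1983). If $\gamma$ is a Gaussian measure, $C_1,C_2$ are convex sets of positive measure and $0<\lambda<1$, then
$$\Phi^{-1}\big(\gamma(\lambda C_1+(1-\lambda)C_2)\big)\ge\lambda\Phi^{-1}(\gamma(C_1))+(1-\lambda)\Phi^{-1}(\gamma(C_2)).$$
Apply it to the sublevel sets of the convex function $(x,w)\mapsto x+\|xv+w\|$. This shows that $\Psi$ is concave. The function $\Psi(\delta)-(\delta-z)$ is then concave and vanishes at zero, which gives the remaining assertions. $\square$

### A.3 Proof of Theorem 3.2

The main step is to show that $\Pi(2z)\le1-\alpha$. We condition on $Y$ up to its sign and use the following deterministic inequality.

**Lemma A.1.** *Let $z\ge\sqrt{8/3}$, and let $v,w$ be vectors in a real Hilbert space with $a=\|v\|<1$. Put $w_1=w$, $w_2=-w$ and $k=(1-a^2)/(1+a^2)$. Let $r_i$ and $\zeta_i$ be the unique solutions of*
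$$r_i=\|r_iv+w_i\|,\qquad\zeta_i+\|\zeta_iv+w_i\|=2z.$$
*Then*
$$\sum_{i=1}^2\Big\{\Phi(\zeta_i)-\Phi(z)+k\big[\Phi(r_i)-\Phi(z)\big]\Big\}\le0.\tag{A.3}$$

*Proof of Lemma A.1.* The maps $x\mapsto x\pm\|xv+w_i\|$ are increasing bijections of $\mathbb R$, so the solutions are well defined.

*Step 1: Normalization.* If $\|w\|\ge2z$, then $\zeta_i\le0$ and each summand is at most $3/2-2\Phi(z)<0$. By continuity we may therefore assume $0<\|w\|<2z$.

Divide $w$, $r_i$ and $\zeta_i$ by $z$ and keep their names. Put
$$d_i=\zeta_i-1\in(-1,1],\qquad e_i=r_i-1>-1.$$
Both $d_i$ and $-e_i$ have the sign of $1-\|v+w_i\|$. Relabel so that $m\triangleq(e_1-e_2)/2\ge0$.

Since $z^2\ge8/3$, for $x\ge-1$ we have
$$\frac{\Phi(z+zx)-\Phi(z)}{z\varphi(z)}=\int_0^xe^{-z^2(2u+u^2)/2}\,du\le x-g(x),$$
where
$$g(x)\triangleq\int_0^x\big[1-e^{-\frac43(2u+u^2)}\big]du\ge0.$$
It is thus enough to prove
$$L\triangleq\sum_{i=1}^2\Big(\frac{d_i}k+e_i\Big)\le\frac{g(d_1)+g(d_2)}k+g(e_1)+g(e_2).\tag{A.4}$$

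*Step 2: Two algebraic facts.* Let $\theta=1-a^2$, so that $k=\theta/(2-\theta)$. For $j\ne i$, the quadratic $x^2-\|xv+w_i\|^2$ has roots $r_i$ and $-r_j$. Hence it equals $\theta(x-r_i)(x+r_j)$. At $x=\zeta_i$ it also equals $\zeta_i^2-(2-\zeta_i)^2=4d_i$. Therefore
$$4d_i=\theta(d_i-e_i)(2+d_i+e_j),\qquad\text{that is,}\qquad\frac{d_i}k+e_i=\tfrac12(d_i-e_i)(d_i+e_j).$$
Summing over $i$ yields
$$L=\tfrac12(d_1^2+d_2^2)+(d_2-d_1)m-e_1e_2.\tag{A.5}$$

Let $\rho=r_1r_2$. Comparing the coefficients of the quadratic for $i=1$ gives $\langle v,w_1\rangle=\theta m$ and $\|w\|^2=\theta\rho$. By the Cauchy–Schwarz inequality, $\theta m^2\le a^2\rho$. Hence
$$\frac1k=1+\frac{2a^2}\theta\ge1+\eta,\qquad\eta\triangleq\frac{2m^2}\rho.\tag{A.6}$$

*Step 3: Bounds on $g$.* We claim that
$$g(-x)\ge\tfrac43x^2\quad\text{and}\quad g(x)\ge0.7x^2\qquad(0\le x\le1),\tag{A.7}$$
$$g(x)\ge x-0.3\quad\text{and}\quad g(x)\ge\tfrac43x^2-0.76x^3\qquad(x\ge0).\tag{A.8}$$

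The inequality $e^y\ge1+y+y^2/2$ for $y\ge0$ gives
$$g(-x)\ge\tfrac43x^2+x^3\big[\tfrac89(\tfrac43-x+\tfrac15x^2)-\tfrac49\big].$$
The bracket decreases on $[0,1]$ and is positive at $1$. This is the first bound in (A.7).

With $z_0=\sqrt{8/3}$, we have $x-g(x)\le[1-\Phi(z_0)]/[z_0\varphi(z_0)]=0.298\ldots$ for $x\ge0$. This is the first bound in (A.8).

Next, $g(0)=g'(0)=0$ and $g''(0)=8/3$. With $y=\frac83(1+x)^2$,
$$g'''(x)=\tfrac83e^{4/3}(1-y)e^{-y/2}.$$
For $x\ge0$ this is negative. Its minimum, attained at $y=3$, is $-\frac{16}3e^{-1/6}>-4.56$. Taylor's formula gives the second bound in (A.8). Finally, $g(x)/x^2=\int_0^1(1-u)g''(ux)\,du$ is decreasing for $x>0$, and $g(1)\ge0.7$. This gives the second bound in (A.7).

*Step 4: $e_1$ and $e_2$ have the same sign.* Here $-e_1e_2\le0$, and we only use $1/k\ge1$.

If $e_1\le0$, then $d_1,d_2\in[0,1]$ and $(d_2-d_1)m\le d_2|e_2|/2$. By (A.5) and (A.7), the right-hand side of (A.4) minus $L$ is at least
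$$0.2d_2^2-\tfrac12d_2|e_2|+\tfrac43e_2^2\ge0.$$

If $e_2\ge0$, then $d_1,d_2\in(-1,0]$ and $(d_2-d_1)m\le|d_1|e_1/2$. The same difference is at least
$$\tfrac56d_1^2-\tfrac12|d_1|e_1+g(e_1).$$
This is nonnegative because $g(e_1)\ge0.7e_1^2$ when $e_1\le1$, and $g(e_1)\ge0.7e_1$ when $e_1\ge1$.

*Step 5: $e_1$ and $e_2$ have opposite signs.* Write $e_1=s>0$ and $e_2=-t$ with $0<t<1$. Then $d_1\le0\le d_2$, $m=(s+t)/2$ and $\rho=(1+s)(1-t)$. Using (A.6) and (A.7), and maximizing over $d_1$ and $d_2$, we obtain
$$\tfrac12(d_1^2+d_2^2)+(d_2-d_1)m-\frac{g(d_1)+g(d_2)}k\le m^2\Big(\frac{0.3}{1+1.6\eta}+\frac{1.25}{1+3.5\eta}\Big)\le\frac{1.55\,m^2}{1+2.8\eta}.$$
The last inequality follows by cross-multiplication. By (A.5) and (A.7), it remains to prove
$$\Theta\triangleq g(s)+\tfrac43t^2-st\ \ge\ \frac{1.55\,m^2}{1+5.6\,m^2/\rho}.\tag{A.9}$$

(a) Suppose $s\ge1$. The right-hand side of (A.9) is at most $0.28\rho$. By (A.8), $\Theta\ge\rho-1.3+t+\frac43t^2$. Since $\rho\ge2(1-t)$,
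$$\Theta-0.28\rho\ge0.14-0.44t+\tfrac43t^2>0.$$

In the two remaining cases $s<1$. Then $\rho\le2$, and the right-hand side of (A.9) is at most $1.55m^2/(1+2.8m^2)$.

(b) Suppose $s<1$ and $m\ge0.55$. That bound is at most $0.85m^2$. By (A.7),
$$\Theta-0.85m^2\ge0.4875s^2-1.425st+1.12t^2\ge0.$$

(c) Suppose $s<1$ and $m\le0.55$. Put $n=(s-t)/2$. Then
$$\tfrac43(s^2+t^2)-st=\tfrac53m^2+\tfrac{11}3n^2,\qquad s^3=m^3+3m^2n+(3m+n)n^2,$$
and $3m+n\le2.2$. By (A.8), and after minimizing over $n$,
$$\Theta\ge\tfrac53m^2-0.76m^3-2.28m^2n+1.99n^2\ge m^2\big(\tfrac53-0.76m-0.66m^2\big)\ge m^2\big(\tfrac53-1.13m\big).$$
Finally,
$$\big(\tfrac53-1.13m\big)(1+2.8m^2)-1.55\ge\tfrac7{60}-1.13m+2.9m^2>0.$$

The concluding quadratic in each of (a)–(c) has a negative discriminant. This proves (A.9) and the lemma. $\square$

*Proof of part (i).* Since $\alpha\le0.05$, we have $z>1.644>\sqrt{8/3}$. Let $a=\|v\|$. We first show that
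$$\Pi(2z)\le\Phi(z).\tag{A.10}$$

Suppose $a<1$, and define $r_i,\zeta_i$ as in Lemma A.1 with $w=Y$. Conditional on $Y$, we have $\{Z>U\}=\{Z>r_1\}$ and $\{Z+U<2z\}=\{Z<\zeta_1\}$. By the symmetry of $Y$, for $i=1,2$,
$$\mathbb E\,\Phi(r_i)=1-\alpha=\Phi(z),\qquad\mathbb E\,\Phi(\zeta_i)=\Pi(2z).$$
The constant $k$ is nonrandom, so taking expectations in (A.3) gives (A.10).

Suppose $a\ge1$, and let $I_\pm=\{x:x+\|xv\pm Y\|<2z\}$. If $x_\pm\in I_\pm$, the triangle inequality shows that their average $\bar x$ satisfies $\bar x+a|\bar x|<2z$. Hence $\bar x<z$. If both sets are nonempty, their suprema therefore sum to at most $2z$. Since $\Phi(z+x)+\Phi(z-x)\le2\Phi(z)$ for all $x$, their standard normal measures sum to at most $2\Phi(z)$. If one set is empty, the sum is at most $1\le2\Phi(z)$. Taking expectations again gives (A.10).

We now extend the bound to all $\delta$. We have $\Psi(0)=-z$ and $\Psi(2z)\le z$. Concavity gives $\Psi(\delta)\le\delta-z$ for $\delta\ge2z$.

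For $\delta<2z$ we use the dilation argument of Landau and Shepp (1970). Write
$$Z+U=\sup_{\|h\|\le1}\big(Z+\langle h,Zv+Y\rangle\big),$$
and let $\tau\ge1$ be the supremum of the standard deviations of these centered Gaussian variables. Comparing $Z+U$ with each of them gives $\Psi(\delta)\le\delta/\tau$ for $\delta>0$.

Moreover, $Z+U$ is a $\tau$-Lipschitz function of an underlying standard Gaussian sequence. For such a function, the Gaussian isoperimetric inequality [Borell (1975); Sudakov and Tsirelson (1978)] states that
$$\Psi(\delta+x)\ge\Psi(\delta)+x/\tau\qquad(x\ge0).$$
Suppose that $\Psi(\delta)>\delta/2$ for some $\delta\in(0,2z)$. Then $\tau<2$, and
$$\Psi(2z)>\frac\delta2+\frac{2z-\delta}2=z.$$
This contradicts (A.10) and proves (3.1).

*Proof of part (ii).* The quadratic form $Z^2-U^2$ has at most one positive eigenvalue. It has exactly one because $\mathbb P(Z^2>U^2)=2\alpha>0$. Write it as
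$$\lambda_0N_0^2-\sum_{j\ge1}\lambda_jN_j^2,$$
with $\lambda_0>0$, $\lambda_j\ge0$ and independent standard normal $N_j$. The function $x\mapsto\Phi(-\sqrt x)$ is convex, so Jensen's inequality gives
$$\alpha\ge\Phi\Big(-\sqrt{\textstyle\sum_{j\ge1}\lambda_j/\lambda_0}\Big).$$
Thus $\sum_{j\ge1}\lambda_j\ge z^2\lambda_0>\lambda_0$, and $\mathbb EU^2>1$.

Finally, $U^2/\mathbb EU^2$ is a convex combination of $\chi_1^2$ variables. Concavity of the square root yields $\mathbb EU\ge\sqrt{2/\pi}\,(\mathbb EU^2)^{1/2}$.

*Proof of part (iii).* Let $v_*(\lambda)=1-\int_0^1e^{i\lambda r/b}dr$, which is nonzero in $\mathcal H$. In the location model,
$$V(\lambda)-Zv_*(\lambda)=\int_0^1(e^{i\lambda u/b}-1)\sigma(u)\,dW_1(u).$$
Therefore
$$\mathbb E\|V-Zv_*\|^2=2\int_0^1[1-K(u/b)]\sigma^2(u)\,du\to0,$$
because the measure $\sigma^2(u)\,du$ concentrates at zero as $\epsilon\to0$.

Thus $Z/\sqrt G$ converges in law to $\mathrm{sign}(Z)/\|v_*\|$. Since $\alpha<1/2$, we get $c\to1/\|v_*\|$, and so $U-|Z|\to0$ in $L^2$. It follows that $\mathbb EU\to\sqrt{2/\pi}$ and, for $\delta>0$,
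$$\Pi(\delta)\to\mathbb P(Z+|Z|<\delta)=\Phi(\delta/2).$$
This limit exceeds $\Pi_0$ on $(0,2z)$, so $\delta^*\to2z$. The last assertion follows from (4.1), whose proof does not use Theorem 3.2. $\square$

### A.4 Proof of Theorem 4.1

In the notation of (A.1), let
$$M=\mathbb E\|Y_0\|^2,\qquad A=\frac{\|v_0\|^2}M,\qquad S=\frac{\|Y_0\|^2}M,\qquad D=\mathrm{Var}(S).$$

**Lemma A.2.** *Fix $\alpha\in(0,1/2)$ and $\delta\in\mathbb R$. As $\varepsilon\triangleq A+D\to0$,*
$$\Pi(\delta)=\Pi_0(\delta)+\tfrac18z\delta\,\varphi(z-\delta)\big[4A(2z-\delta)-Dz\big]+O(\varepsilon^{3/2}),$$
$$\mathbb E(c\sqrt G)=z\big[1-\tfrac12(z^2-1)A+\tfrac18z^2D\big]+O(\varepsilon^{3/2}).$$

*Proof of Lemma A.2.* Let $\xi=\langle v_0,Y_0\rangle/M$, so that $G/M=AZ^2+2Z\xi+S$. By symmetry, $\mathbb E\xi=\mathbb E[\xi(S-1)]=0$.

If $\Gamma$ is the covariance operator of $Y_0$, then $D=2\,\mathrm{tr}(\Gamma^2)/M^2$. Hence $\mathbb E\xi^2\le A\sqrt{D/2}=O(\varepsilon^{3/2})$. Also, $\xi$ is Gaussian and $\mathbb E(S-1)^4\le15D^2$. The third absolute moment of $(A,\xi,S-1)$ is therefore $O(\varepsilon^{3/2})$.

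Let $\bar c$ range over a compact subset of $(0,\infty)$. For small $A$, the event $\{Z+\bar c\sqrt{G/M}<\delta\}$ equals $\{Z<\zeta\}$, where $\zeta$ is the unique root of
$$\zeta+\bar c\sqrt{A\zeta^2+2\zeta\xi+S}=\delta.$$
By the implicit function theorem, $\Phi(\zeta)$ is smooth in $(A,\xi,S-1)$ on a fixed neighborhood of zero. It is also bounded. Hence its second-order Taylor remainder is bounded everywhere by a constant times $\|(A,\xi,S-1)\|^3$.

Put $x=\delta-\bar c$. At the origin $\zeta=x$ and $\partial\zeta/\partial A=-\bar cx^2/2$. When $A=\xi=0$, we have $\zeta=\delta-\bar c\sqrt S$. Taking expectations gives, uniformly in $\bar c$,
$$\mathbb E\,\Phi(\zeta)=\Phi(x)+\varphi(x)\,\bar c\,\big[-\tfrac12Ax^2+\tfrac18D(1-x\bar c)\big]+O(\varepsilon^{3/2}).\tag{A.11}$$
Set $\delta=0$ and equate the left-hand side to $\alpha$. Monotonicity in $\bar c$ shows that $c\sqrt M\to z$. Then (A.11) gives
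$$c\sqrt M=z-\tfrac12z^3A+\tfrac18z(1+z^2)D+O(\varepsilon^{3/2}).$$
Substituting this value into (A.11) proves the first expansion.

For the second, use $\sqrt{1+y}=1+y/2-y^2/8+O(|y|^3)$, valid uniformly for $y\ge-1$. It gives
$$\mathbb E\sqrt{G/M}=1+\tfrac12A-\tfrac18D+O(\varepsilon^{3/2}).$$
Multiplying by the expansion of $c\sqrt M$ completes the proof. $\square$

We now compute $A$ and $D$. Let $\mathcal K_b$ be the integral operator on $L^2[0,1]$ with kernel $K((r-s)/b)$. Its norm is at most $b\int|K|$.

The increments $dB^\circ$ have covariance operator $\mathcal C=\sigma^2+\Lambda$. Here $\sigma^2$ denotes multiplication by $\sigma^2(\cdot)$, and $\Lambda$ is a finite-rank operator that does not depend on $b$. Therefore
$$M=\int_0^1\sigma^2(u)\,du+\mathrm{tr}(\mathcal K_b\Lambda)=1+O(b),$$
and
$$\mathrm{Var}\|Y_0\|^2=2\,\mathrm{tr}[(\mathcal K_b\mathcal C)^2]=2\int_0^1\!\!\int_0^1K^2\Big(\frac{r-s}b\Big)\sigma^2(r)\sigma^2(s)\,dr\,ds+O(b^2).$$
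Continuity of translation in $L^2$, applied to this expression and to (A.1), gives
$$A=bc_1\kappa+o(b),\qquad D=2bc_2\nu+o(b).$$
Lemma A.2 now yields (4.1) and (4.2).

Fix $\delta>0$. If the bracket in (4.1) is positive, then $\delta^*\ge\delta$ for all small $b$. If it is negative, Theorem 3.1 gives $\delta^*\le\delta$ for all small $b$. This proves (4.3). $\square$

### A.5 Proof of Theorem 4.2

If $\mu=0$, then $v_0=0$. Thus $G$ is independent of $Z$, and its law does not depend on $\delta$. By the Neyman–Pearson lemma, the oracle test is most powerful among the level-$\alpha$ tests based on $(\delta+Z,G)$. This proves (i).

For (ii), note that $\|v_0\|^2$ and $\|Y_0\|^2$ are linear in the kernel. Apply the calculations of Section A.4 to the Bartlett component with bandwidth $\epsilon^2$. Together with Minkowski's inequality, they give
$$M=1+O(\epsilon),\qquad D=O(\epsilon^2).$$
These two bounds hold whether or not $\mu=0$.

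Since $\mu$ integrates to zero, integration by parts gives
$$\int_0^1\!\!\int_0^1(1-|r-s|)\mu(r)\mu(s)\,dr\,ds=2\int_0^1\Big(\int_0^r\mu(u)\,du\Big)^2dr\triangleq A_1>0.$$
Hence $A=\epsilon A_1+O(\epsilon^2)$, and Lemma A.2 gives the stated expansion. Its leading term is positive on $(0,2z)$ and negative on $(2z,\infty)$. Theorem 3.1 then implies $\delta^*\to2z$. $\square$
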